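\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\def\R{{\mathbb R}}
\def\cT{{\mathcal T}}
\def\cS{{\mathcal S}}
\def\cA{{\mathcal A}}
\def\cP{{\mathcal P}}
\numberwithin{equation}{section}
\title[Iterating a regularity criterion]{Iterating a regularity criterion for optimal transportation between strictly convex hypersurfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
Humbert and Molinet showed that the optimal plan between two strictly convex hypersurfaces $M,N$ of $\R^n$ lies on a graph as soon as the sup-transform $\varphi^\Box$ of the Kantorovich potential is $C^1$. The function $\varphi^{\Box*}$ is again a potential, so their test can be repeated. For centrally symmetric $N$, we determine when it never fails. The iteration then has period two up to constants, and $M$ is described by two convex bodies. If $n=2$, or if $M$ has a single diameter, $M$ is a spheroid whose foci are replaced by bodies of constant width. For analytic data in $\R^3$ there is just one other family. Equivalently, we find the convex billiard tables which carry an exact Lagrangian graph all of whose images are graphs.
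\end{abstract}

\maketitle

Throughout, $K$ and $L$ are strictly convex bodies of $\R^n$, $n\ge2$, with smooth boundaries $M$ and $N$, and $c_2(x,y)=\frac12|x-y|^2$. For $\eta\in C^0(M)$ and $y\in N$, put
$$\eta^*(y)=\min_{x\in M}\bigl(c_2(x,y)-\eta(x)\bigr),\qquad
\eta^\Box(y)=\max_{x\in M}\bigl(c_2(x,y)-\eta(x)\bigr),$$
and likewise with $M$ and $N$ exchanged. A \emph{potential} is a function on $M$ of the form $\varphi=\psi^*$ with $\psi\in C^0(N)$. The dual of the transport problem between a measure on $M$ and a measure on $N$ is solved by a pair $(\varphi,\varphi^*)$, where $\varphi$ is a potential.

Gangbo and McCann \cite{GM} found that the optimal plan need not come from a map. Smallness conditions under which it does are given in \cite{KW,JK}. Humbert and Molinet \cite{HM} gave a criterion of another kind: if $\varphi^\Box$ is $C^1$, then $\varphi^{\Box\Box}=\varphi^{**}=\varphi$ and the plan lies on a graph.

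Repeating either transform thus produces nothing new. Alternating them does produce new potentials:
$$\varphi_0=\varphi,\qquad \varphi_{j+1}=\varphi_j^{\Box*}.$$
We say that $\varphi$ is \emph{$k$-regular} if $\varphi_0^\Box,\dots,\varphi_k^\Box$ are $C^1$, and \emph{perpetual} if it is $k$-regular for every $k$. Our question is: \emph{which potentials are perpetual, and which hypersurfaces carry one?}

\medskip
\noindent We assume from now on that $N=-N$, the main example being the unit sphere. Then $\|z\|=\max_{y\in N}z\cdot y$ is a norm, and balls refer to this norm. Let $D$ be the maximum of $\|x-x'\|$ on $M\times M$. A \emph{diameter} is a pair $\{A,B\}\subset M$ with $\|A-B\|=D$.

Let $W$ be a convex body with support function $h_W$. Denote by $R_W(x)$ the radius of the smallest ball centred at $x$ which contains $W$ and, for $x\in W$, by $r_W(x)$ the radius of the largest one contained in $W$. The body has \emph{constant width} if $h_W(y)+h_W(-y)$ is constant on $N$. Our first result is

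\begin{theorem}\label{main}
For a potential $\varphi$, the following are equivalent:
\begin{enumerate}
\item $\varphi$ is perpetual;
\item $\varphi$ is $1$-regular and $\varphi^{\Box*\Box*}=\varphi-2D$;
\item there are convex bodies $W_0,W_1$ containing $M$ such that the three functions
$$R_{W_0}-r_{W_1},\qquad R_{W_1}-r_{W_0},\qquad \varphi-\tfrac12|x|^2-R_{W_0}$$
are constant on $M$.
\end{enumerate}
Moreover, there is $C=C(M,N)$ such that every $k$-regular potential, $k\ge4$, satisfies $|\varphi^{\Box*\Box*}-\varphi+2D|\le C/k$.
\end{theorem}

\noindent Assertion (3) puts two equations on one hypersurface. There are two ways of making them coincide.
\begin{itemize}
\item We call $M$ a \emph{string hypersurface} if $R_W-r_W$ is constant on $M$ for some convex body $W\supset M$.
\item We call $M$ a \emph{generalized spheroid} if $R_W+R_{W'}$ is constant on $M$ for two bodies $W,W'$ of constant width. Two Euclidean balls give a prolate spheroid.
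\end{itemize}
Both families depend on arbitrary functions (see Proposition \ref{mixed} and the lines before it). The second result says to what extent they exhaust the possibilities.

\begin{theorem}\label{main2}
String hypersurfaces and generalized spheroids carry perpetual potentials. A string hypersurface has at least $n$ diameters. Conversely:
\begin{enumerate}
\item If $M$ carries a perpetual potential, and if $n=2$ or $M$ has a single diameter, then $M$ is a generalized spheroid.
\item If $n=3$ and $M$, $N$ and a perpetual potential $\varphi$ are real analytic, then $M$ is a string hypersurface or a generalized spheroid. Up to constants, the only analytic perpetual potentials are $\varphi$ and $|x|^2-\varphi$.
\item If $n\ge4$ and $N$ is the unit sphere, some smooth $M$ belonging to neither family carries a perpetual potential.
\end{enumerate}
\end{theorem}

\noindent Call a sequence $(x_j)_{j\in\mathbb Z}$ in $M$ \emph{maximizing} if each finite piece of it is a longest broken line with vertices on $M$, given its ends and its number of sides. Such a sequence is a billiard orbit.

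\begin{corollary}\label{cor}
Let $N$ be the unit sphere.
\begin{enumerate}
\item An ellipsoid with semi-axes $a_1\ge\dots\ge a_n$ carries a perpetual potential if and only if $a_2=\dots=a_n$.
\item For $M$ in a $C^\infty$-open and dense set of positively curved hypersurfaces, there is a $k$ such that no potential is $k$-regular.
\item If $M$ carries a perpetual potential, a maximizing sequence passes through each of its points. If $M$ has a single diameter, the latter property holds only for generalized spheroids.
\end{enumerate}
\end{corollary}

\noindent The proofs rest on two observations.
\begin{enumerate}
\item The map $\varphi\mapsto\varphi^{\Box*}$ is the Lax--Oleinik operator of the billiard in $M$ for the norm $\|\cdot\|$ (see \cite{GT} for these billiards), and the criterion of \cite{HM} allows one to undo it.
\item A maximizing broken line with many sides runs close to a diameter somewhere, and there two sides can be added or removed almost for free. Hence $\varphi_{j+2}+2D$ is close to $\varphi_j$ for large $j$, and the first observation carries this back to $j=0$.
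\end{enumerate}

\noindent In billiard terms, the theorems describe all exact Lagrangian graphs whose forward images remain graphs (Proposition \ref{billiard}). They should be compared with the results on caustics, which in dimension $n\ge3$ exist only for quadrics \cite{Be}. In the plane, a convex caustic of rotation number $1/2$ forces an ellipse \cite{AB}, while tables of constant width have nonconvex ones \cite{Kn}. Our first family is modelled on the classical string construction, applied to an evolute. Bialy \cite[Section 5]{Bi} asked for tables, not of constant width, with a locally maximizing orbit through every point. Corollary \ref{cor}(3) provides many, and its converse part is in the spirit of Mather's criterion for invariant circles \cite{Ma}.

For general time-periodic Hamiltonians, related results are the convergence theorem on the circle \cite{BR} and the Birkhoff theorems of \cite{AV,C1}. In that generality a smooth solution can be recurrent without being periodic \cite{C2}. We borrow two ideas from weak KAM theory \cite{F}: two-sided solutions are $C^{1,1}$, and solutions are determined by their values on the Aubry set. We do not know what happens without the symmetry of $N$, nor whether Theorem \ref{main2}(2) holds for $n\ge4$.

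\section{Proof of Theorem \ref{main}}

\subsection{Notations and Preliminaries}
We write $n_M,n_N$ for the outer unit normals and $P_x,P_y$ for the orthogonal projections onto $T_xM,T_yN$. The symbol $\simeq$ means equality up to an additive constant. Two elementary facts will be used, also with $M$ and $N$ exchanged.
\begin{itemize}
\item[(a)] A line of direction $\xi$ meets $N$ at most twice. If it meets $N$ at $y'$ and at $y=y'+\lambda\xi$ with $\lambda>0$, then $\xi\cdot n_N(y)>0>\xi\cdot n_N(y')$.
\item[(b)] A continuous map $f:M\to N$ such that $n_M(x)\cdot n_N(f(x))$ never vanishes is onto. Indeed, $n_N\circ f$ is homotopic to one of the homeomorphisms $\pm n_M$.
\end{itemize}

For $u\in C^0(M)$ define functions on $N$ by
$$u^+(y)=\max_{x\in M}\bigl(x\cdot y-u(x)\bigr),\qquad u^-(y)=\min_{x\in M}\bigl(x\cdot y-u(x)\bigr),$$
and likewise with $M$ and $N$ exchanged. We call these \emph{max-functions} and \emph{min-functions}. If $u=\frac12|x|^2-\varphi$, then $\varphi^*=\frac12|y|^2-u^+$ and $\varphi^\Box=\frac12|y|^2-u^-$. In particular, $\varphi$ is a potential exactly when $u$ is a max-function.

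The support function of the unit ball of $\|\cdot\|$ equals $1$ on $N$. Comparing support functions, we get for $x\in W$
\begin{equation}\label{radii}
h_W^+(x)=-r_W(x),\qquad h_W^-(x)=-R_W(x).
\end{equation}

Point (3) of the next lemma is essentially due to \cite{HM}. We prove it because our potentials are not known beforehand to be $C^1$.

\begin{lemma}\label{basic}
Let $u=w^+$ be a max-function on $M$.
\begin{enumerate}
\item If $u$ is also a min-function, $u=\tilde w^-$, then $u$ is $C^{1,1}$.
\item Suppose in addition that $\tilde w$ is $C^1$, or that $\tilde w\simeq h_W$ for a convex body $W$. Then the extrema defining $w^+(x)$ and $\tilde w^-(x)$ are attained at single points $t(x)$ and $t'(x)$. The vector $t(x)-t'(x)$ is a positive multiple of $n_M(x)$, and $\nabla u(x)=P_xt(x)$. The maps $t,t'$ are continuous and onto, and $w=u^+$, $\tilde w=u^-$.
\item If $u^-$ is $C^1$, then $u=u^{--}$.
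\end{enumerate}
The same holds with $M$ and $N$, or max and min, exchanged.
\end{lemma}

\begin{proof}
Suppose that $x\in M$ and $y,y'\in N$ satisfy
\begin{equation}\label{pinch}
(z-x)\cdot y\le u(z)-u(x)\le (z-x)\cdot y'\qquad\text{for all }z\in M.
\end{equation}
Then $y-y'=\lambda n_M(x)$ with $\lambda\ge0$. If $\lambda=0$, equality holds in \eqref{pinch} for all $z$. If $\lambda>0$, then $n_M(x)\cdot n_N(y)>0>n_M(x)\cdot n_N(y')$ by (a).

In case (1), $u$ is both semiconvex and semiconcave, hence $C^{1,1}$ \cite[Section 3.3]{CS}. Moreover \eqref{pinch} holds for any maximizer $y$ and any minimizer $y'$, so $\nabla u(x)=P_xy$.

For (2), if $\lambda=0$ then $y'$ is a minimizer in $\tilde w^-(z)$ for every $z\in M$. When $\tilde w$ is $C^1$, this gives $P_{y'}z=\nabla\tilde w(y')$. When $\tilde w\simeq h_W$, choose $p\in W$ with $p\cdot y'=h_W(y')$. The function $y\mapsto(z-p)\cdot y$ is then minimal on $N$ at $y'$, so $P_{y'}z=P_{y'}p$. Either way $M$ would lie on a line. So $\lambda>0$ for every choice of $y,y'$, and (a) shows that they are unique. They are continuous in $x$ by compactness, and cover $N$ by (b). Finally $u^+\le w$ always holds, with equality at each point $t(x)$. Thus $w=u^+$, and similarly $\tilde w=u^-$.

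For (3), let $v=u^-$ and $y'\in N$. The minimizers $x$ in $u^-(y')$ lie on the line $P_{y'}x=\nabla v(y')$. Each of them satisfies \eqref{pinch}, where $y$ is a maximizer in $w^+(x)$. Here $\lambda>0$, since otherwise every $z\in M$ would be a minimizer. So $n_M(x)\cdot n_N(y')<0$, and $x=x(y')$ is unique by (a). The map $y'\mapsto x(y')$ is continuous, and onto by (b). Now $v^-\ge u$ always holds, with equality at each point $x(y')$.

The symmetry of $N$ has not been used. So we may exchange $M$ and $N$, or replace $(u,N)$ by $(-u,-N)$.
\end{proof}

We next recall the billiard map. Let $\cP$ be the set of pairs $(x,p)$ with $x\in M$ and $p\in P_x(\operatorname{int}L)$. Given $(x,p)\in\cP$, let $y$ be the point of $N$ with $P_xy=p$ and $n_M(x)\cdot n_N(y)<0$. The ray from $x$ in the direction $n_N(y)$ meets $M$ again at a point $x'$, and we set $\Phi(x,p)=(x',P_{x'}y)$. Both intersections are transverse and the construction can be reversed. So $\Phi$ is a diffeomorphism of $\cP$, analytic if $M$ and $N$ are. Put
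$$F(x,x')=D-\|x-x'\|\ge0.$$
The gradient of the norm at $x'-x$ is $y$. Hence, for $x\ne x'$,
\begin{equation}\label{gen}
\Phi(x,p)=(x',p')\iff p=\nabla_xF(x,x')\ \text{ and }\ p'=-\nabla_{x'}F(x,x').
\end{equation}
As $F$ is symmetric, $\Phi$ is \emph{reversible}: $\Phi(x,p)=(x',p')$ implies $\Phi(x',-p')=(x,-p)$. For $u\in C^1(M)$ we write $G(u)$ for the graph of $\nabla u$.

\subsection{Properties of $\varphi^{\Box*}$}
Set $\cT u=u^{-+}-D$ and $\cS u=u^{+-}+D$. Carrying out the extremum over $y$ first gives
$$\cT u(x')=\max_{x\in M}\bigl(u(x)-F(x,x')\bigr),\qquad \cS u(x)=\min_{x'\in M}\bigl(u(x')+F(x,x')\bigr).$$
Both operators are monotone and commute with adding constants, and $\cS u=-\cT(-u)$. If $u$ is $C^1$, a maximizer $x$ in $\cT u(x')$ differs from $x'$, since otherwise $u(z)\le u(x)-\|z-x\|$ for all $z$. It therefore satisfies
\begin{equation}\label{crit}
\nabla u(x)=\nabla_xF(x,x').
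\end{equation}

Given a potential $\varphi$, put
$$u_j=\tfrac12|x|^2-\varphi_j-jD,\qquad v_j=u_j^-.$$
Then $u_{j+1}=v_j^+-D=\cT u_j$, and $\varphi_j^\Box$ is $C^1$ if and only if $v_j$ is.

\begin{proposition}\label{chain}
\begin{enumerate}
\item Let $\varphi$ be $k$-regular. For $j\le k$, the function $u_j$ is $C^{1,1}$, $u_j=v_j^-$ and $G(u_j)\subset\cP$. For $j<k$,
$$v_j=u_{j+1}^+-D,\qquad u_j=\cS u_{j+1},\qquad \Phi(G(u_j))=G(u_{j+1}).$$
The homeomorphism $\beta_j$ of $M$ induced by the last relation has no fixed point, and $x'=\beta_j(x)$ if and only if $u_j(x)-u_{j+1}(x')=F(x,x')$.
\item If all the $u_j$ are $C^1$, then $\varphi$ is perpetual.
\end{enumerate}
\end{proposition}

\begin{proof}
In (1), Lemma \ref{basic}(3) gives $u_j=v_j^-$. By Lemma \ref{basic}(1) and (2), $u_j$ is $C^{1,1}$ and $\nabla u_j(x)$ is the projection of two distinct points of $N$. Hence $G(u_j)\subset\cP$.

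If $u_{j+1}$ is $C^1$, then Lemma \ref{basic}(3), applied to the min-function $v_j$ on $N$, gives $v_j=v_j^{++}=u_{j+1}^+-D$. In particular $v_j$ is $C^1$ by Lemma \ref{basic}(1), which proves (2). In case (1) we obtain $u_j=v_j^-=\cS u_{j+1}$ for $j<k$.

The function $u_{j+1}(x')-u_j(x)+F(x,x')$ is therefore nonnegative, and its zero set projects onto both factors of $M\times M$. At a zero we have $x\neq x'$, and differentiating gives $\Phi(x,\nabla u_j(x))=(x',\nabla u_{j+1}(x'))$ by \eqref{gen}. The remaining claims follow.
\end{proof}

The \emph{cost} of a chain of points $x_0,\dots,x_m$ is $\sum_{i<m}F(x_i,x_{i+1})$.

\begin{lemma}\label{cost}
\begin{enumerate}
\item For $m\ge2$, any two points of $M$ are joined by a chain in $M$ with $m$ steps and cost at most $D$.
\item There is $C=C(M,N)$ such that $F(x_0,x_3)\le C\varepsilon$ for every chain $x_0,x_1,x_2,x_3$ in $M$ of cost $\varepsilon$.
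\end{enumerate}
\end{lemma}

\begin{proof}
Let $\{A,B\}$ be a diameter. The triangle inequality gives $F(x,A)+F(x,B)\le D$ for all $x$. So the costs of the two chains $x_0,A,B,A,\dots,x_m$ and $x_0,B,A,B,\dots,x_m$ add up to at most $2D$. This proves (1).

For (2), let $x\ne x'$, let $y$ be the gradient of the norm at $x'-x$, and let $p=P_xy=\nabla_xF(x,x')$. For $z\in M$,
\begin{equation}\label{semi}
0\le F(z,x')\le F(x,x')+(z-x)\cdot y\le F(x,x')+(z-x)\cdot p+C|z-x|^2.
\end{equation}
Taking $z=\exp_x(-sp)$ with a small fixed $s>0$ yields $|p|^2\le CF(x,x')$.

Since $F\le D$, we may assume that $\varepsilon$ is small. By \eqref{gen}, $x_0$ and $x_2$ are then the base points of $\Phi(x_1,p)$ and $\Phi(x_1,q)$, where $|p|,|q|\le C\sqrt\varepsilon$. The map $\Phi$ is Lipschitz near the zero section, which lies in $\cP$. So $|x_0-x_2|\le C\sqrt\varepsilon$. It remains to apply \eqref{semi} with $(x,x',z)=(x_2,x_3,x_0)$.
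\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proposition}\label{period} {\em (Return after two steps)}
If $\varphi$ is $k$-regular with $k\ge4$, then $|u_2-u_0|\le C/k$.
\end{proposition}

\begin{proof}
Let $m=k-2$. The value $u_m(x)$ is the maximum of $u_0(x_0)$ minus the cost, over all chains $x_0,\dots,x_m=x$. By Lemma \ref{cost}(1) an optimal chain costs at most $D$, so one of its steps costs at most $D/m$. Running along this step three times shows that $u_{m+2}(x)\ge u_m(x)-2D/m$.

Likewise, an optimal chain for $u_{m+2}(x)$ has three consecutive steps of total cost at most $3D/m$. Replace them by a single step. Lemma \ref{cost}(2) gives $u_m(x)\ge u_{m+2}(x)-C/m$.

So $|u_k-u_{k-2}|\le C/k$. The operator $\cS^m$ does not increase uniform distances, and by Proposition \ref{chain} it sends $u_k$ to $u_2$ and $u_{k-2}$ to $u_0$.
\end{proof}

\begin{proposition}\label{bodies} {\em (The bodies $W_0$ and $W_1$)}
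Assertions (1) and (3) of Theorem \ref{main} are equivalent. If (3) holds, then $v_j\simeq h_{W_j}$ and $u_j\simeq-R_{W_j}$ for $j=0,1$.
\end{proposition}

\begin{proof}
Let $\varphi$ be perpetual. Then $u_2=u_0$ by Proposition \ref{period}, and for $j=0,1$,
\begin{equation}\label{four}
v_j=u_j^-=u_{1-j}^+-D,\qquad u_j=v_j^-=v_{1-j}^+-D.
\end{equation}
Fix a large number $\rho$. Let $W_j$ be the convex hull of the balls of centre $x\in M$ and radius $\rho-D-u_{1-j}(x)$. By \eqref{four}, $h_{W_j}=v_j+\rho$ on $N$. Then \eqref{radii} gives $R_{W_j}=\rho-u_j$ and $r_{W_j}=\rho-D-u_{1-j}$ on $M$. This proves (3).

Conversely, assume (3) and let $h_j$ be the restriction of $h_{W_j}$ to $N$. By \eqref{radii},
$$u_0\simeq h_0^-\simeq h_1^+,\qquad u':=h_0^+\simeq h_1^-.$$
Lemma \ref{basic}(2), applied to $u_0$ and to $u'$, gives $h_0\simeq u_0^-\simeq (u')^+$ and $h_1\simeq (u')^-\simeq u_0^+$. So $h_0$ and $h_1$ are $C^1$ by Lemma \ref{basic}(1). We find in turn $v_0\simeq h_0$, $u_1\simeq u'$, $v_1\simeq h_1$ and $u_2\simeq u_0$. Hence all the $v_j$ are $C^1$.
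\end{proof}

Proposition \ref{period} gives the estimate in Theorem \ref{main}, and with it (1)$\Rightarrow$(2). The converse implication is clear, and Proposition \ref{bodies} completes the proof. Here is the meaning of the theorem for the billiard.

\begin{proposition}\label{billiard} {\em (Graphs which remain graphs)}
Let $u\in C^1(M)$ with $G(u)\subset\cP$. Suppose that $\Phi^j(G(u))$ projects injectively to $M$ for every $j\ge1$. Then $\frac12|x|^2-u$ is a perpetual potential, and $\Phi^2(G(u))=G(u)$.
\end{proposition}

\begin{proof}
If $x$ is a maximizer in $\cT u(x')$, then $\Phi(x,\nabla u(x))$ lies over $x'$ by \eqref{crit}. So $x$ is unique, and $\cT u$ is $C^1$ with gradient $-\nabla_{x'}F(x,x')$ at $x'$. Thus $G(\cT u)=\Phi(G(u))$. By induction every $\cT^ju$ is $C^1$, with $G(\cT^ju)=\Phi^j(G(u))$.

Since $\cT u$ is a max-function, Proposition \ref{chain}(2) and Theorem \ref{main} give $\cT^3u=\cT u$. As $\Phi$ is injective, $u\simeq\cT^2u$. So $u$ is a max-function too, and Proposition \ref{chain}(2) applies to it.
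\end{proof}

\section{Proof of Theorem \ref{main2}}

\subsection{Properties of the diameters}
By Section 1, perpetual potentials correspond to pairs $(u_0,u_1)$ of $C^1$ functions with $\cT u_0=u_1$ and $\cT u_1=u_0$. We call these \emph{perpetual pairs}. They also satisfy $\cS u_0=u_1$ and $\cS u_1=u_0$. So $(u_1,u_0)$ and $(-u_0,-u_1)$ are again perpetual pairs, and
\begin{equation}\label{sub}
|u_0(x)-u_1(x')|\le F(x,x')\qquad\text{for all }x,x'\in M.
\end{equation}

Read the indices of $u_j$ modulo $2$. By Proposition \ref{chain}, each $x\in M$ has a unique \emph{orbit}, that is, a sequence $(x_j)_{j\in\mathbb Z}$ with $x_0=x$ and
\begin{equation}\label{orbit}
u_j(x_j)-u_{j+1}(x_{j+1})=F(x_j,x_{j+1}).
\end{equation}
The \emph{return map} of the pair is the homeomorphism $\beta=\beta_1\beta_0$, which sends $x_0$ to $x_2$. Let $t,t':M\to N$ be the maps given by Lemma \ref{basic}(2) for $u_0=v_1^+-D=v_0^-$. They are homeomorphisms by (a), since $P_{t(x)}x=\nabla v_1(t(x))$ and $P_{t'(x)}x=\nabla v_0(t'(x))$. Finally, let $\cA$ be the set of endpoints of diameters.

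\begin{proposition}\label{aubry} {\em (Properties of the set $\cA$)}
Let $(u_0,u_1)$ be a perpetual pair with return map $\beta$, and let $(w_0,w_1)$ be any perpetual pair.
\begin{enumerate}
\item $|w_0(\beta x)-w_0(x)|\le u_0(x)-u_0(\beta x)$ for all $x$.
\item Each of the conditions $\beta x=x$, $u_0(\beta x)=u_0(x)$ and $\nabla u_0(x)=0$ is equivalent to $x\in\cA$. If $\{A,B\}$ is a diameter, then $u_1(B)=u_0(A)$ and $t(B)=-t(A)$.
\item The limit points of $\beta^jx$ as $j\to\pm\infty$ lie in $\cA$. If $u_0-w_0$ is constant on $\cA$, it is constant on $M$.
\item $t(\cA)$ is the set of critical points of $E(y)=v_1(y)+v_0(-y)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The right-hand side of (1) equals $F(x_0,x_1)+F(x_1,x_2)$, so (1) follows from \eqref{sub} for $(w_0,w_1)$. This expression also shows that $u_0(\beta x)=u_0(x)$ implies $x\in\cA$. If $\nabla u_0(x)=0$, reversibility gives $x_{-1}=x_1$. Then $F(x_{-1},x_0)+F(x_0,x_1)=0$ by \eqref{orbit}, and again $x\in\cA$.

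Conversely, let $\{A,B\}$ be a diameter. By \eqref{sub}, $u_0(A)=u_1(B)$. So the orbit of $A$ alternates between $A$ and $B$, and $\nabla u_0(A)=\nabla_xF(A,B)=0$. It follows that $t(A)$ is the point of $N$ on the ray $\R_+n_M(A)$, and likewise for $B$. Since $n_M(B)=-n_M(A)$, this proves (2).

By \eqref{orbit}, every orbit has finite total cost, which gives the first part of (3). By (1), $u_0-w_0$ is nonincreasing along $(\beta^jx)$. Its value at $x$ thus lies between two of its values on $\cA$, and the second part follows.

For (4), the points $t(x)$ and $t'(x)$ are the intersections of $N$ with the line $\nabla u_0(x)+\R n_M(x)$. So $x\in\cA$ if and only if $t'(x)=-t(x)$. Let $y=t(x)$ and define $z$ by $t'(z)=-y$. Then $\nabla E(y)=P_y(x-z)$, and both $n_M(x)\cdot n_N(y)$ and $n_M(z)\cdot n_N(y)$ are positive. By (a), $\nabla E(y)=0$ if and only if $z=x$.
\end{proof}

\subsection{Proof of Theorem \ref{main2}}

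\begin{proposition}\label{types} {\em (The two families)}
\begin{enumerate}
\item $M$ is a string hypersurface if and only if it has a perpetual pair with $u_1\simeq u_0$. In that case $u_1=u_0$, and $M$ has at least $n$ diameters.
\item $M$ is a generalized spheroid if and only if it has a perpetual pair with $u_1\simeq-u_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $u_1=u_0+c$, then $u_0=\cT u_1=u_0+2c$, so $c=0$. The construction in Proposition \ref{bodies} then gives $W_0=W_1$. Conversely, that proposition with $W_0=W_1=W$ gives a pair with $u_1\simeq u_0$. For such a pair $E$ is even. By the Lusternik--Schnirelmann theorem, an even $C^1$ function on $S^{n-1}$ has at least $2n$ critical points. So $\cA$ has at least $2n$ points, and (1) follows.

If $u_1\simeq-u_0$, then \eqref{four} gives $v_j(-y)=u_j^-(-y)\simeq-u_{1-j}^+(y)\simeq-v_j(y)$. So $W_0$ and $W_1$ have constant width, and $R_{W_0}+R_{W_1}\simeq-u_0-u_1$ is constant on $M$.

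Conversely, let $W_0,W_1$ define a generalized spheroid. After adding a ball to each, we may assume that they contain $M$. For a body of constant width, $r_W+R_W$ is constant by \eqref{radii}. So Proposition \ref{bodies} applies to $\varphi=\frac12|x|^2+R_{W_0}$, which is a potential because $-R_{W_0}\simeq h_{W_1}^+$ on $M$. It gives $u_1\simeq-u_0$.
\end{proof}

\begin{proposition}\label{single} {\em (One diameter, or dimension two)}
Let $(u_0,u_1)$ be a perpetual pair.
\begin{enumerate}
\item If $\{A,B\}$ is the only diameter, then $u_1\simeq-u_0$, and every perpetual pair has $w_0\simeq\pm u_0$. For $x\notin\cA$, the sequence $\beta^jx$ tends to one of $A,B$ as $j\to-\infty$ and to the other as $j\to+\infty$.
\item If $n=2$, there is a perpetual pair with $w_1\simeq-w_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\{A,B\}$ be a diameter. By Proposition \ref{aubry}(2), $u_0+u_1$ takes the same value $c$ at $A$ and at $B$.

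In case (1), Proposition \ref{aubry}(3) applied to the pair $(-u_1,-u_0)$ shows that $u_0+u_1=c$ everywhere. If $x\notin\cA$, the sequence $u_0(\beta^jx)$ is strictly decreasing. Its two limits are thus $u_0(A)$ and $u_0(B)$ in some order, and they are distinct. This gives the claim on $\beta^jx$. Summing Proposition \ref{aubry}(1) along this sequence, we get $|w_0(A)-w_0(B)|\le|u_0(A)-u_0(B)|$. Exchanging the two pairs gives equality. So one of $u_0\pm w_0$ is constant on $\cA$, hence on $M$.

In case (2), let $M_+,M_-$ be the two closed arcs with ends $A,B$. For any perpetual pair, the homeomorphisms $\beta_0,\beta_1$ exchange $A$ and $B$ and have no fixed point. So they exchange the two arcs. Put
$$w=u_0\ \text{ on }M_+,\qquad w=c-u_1\ \text{ on }M_-.$$
This function is $C^1$, because $\nabla u_0$ and $\nabla u_1$ vanish at $A$ and $B$. Using the pairs $(u_0,u_1)$ and $(-u_1,-u_0)$ on each arc, we see that $\Phi$ exchanges $G(w)$ and $G(-w)$. By Proposition \ref{billiard}, $(w,\cT w)$ is a perpetual pair, and $\cT w\simeq-w$.
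\end{proof}

Dimension three enters only through the next lemma. We use two classical facts on a nonconstant analytic function on a compact connected analytic surface. It has finitely many critical values. Each of its level sets is homeomorphic to a finite graph \cite{Lo}, in which all vertices have even degree, possibly zero \cite{Su}.

\begin{lemma}\label{extremum}
A nonconstant analytic function $\sigma$ on an analytic surface homeomorphic to $S^2$ has a strict local extremum.
\end{lemma}

\begin{proof}
Let $\mathcal Z$ be the finite set of connected components of the critical level sets. Each of them is a point or contains a Jordan curve. Suppose that the lemma fails. Then every member of $\mathcal Z$ through a local extremum contains a Jordan curve.

Among the open discs whose boundary is a Jordan curve inside a member of $\mathcal Z$, choose one, $\Delta$, containing as few members of $\mathcal Z$ as possible. The function $\sigma$ is constant on $\partial\Delta$ but not on $\Delta$. So it has a local extremum in $\Delta$ at another level. The member $Z$ of $\mathcal Z$ through this point lies in $\Delta$. A Jordan curve in $Z$ bounds an open disc inside $\Delta$ which does not contain $Z$. This contradicts the choice of $\Delta$.
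\end{proof}

\begin{proposition}\label{analytic} {\em (The analytic case)}
Let $n=3$, let $M,N$ be analytic, and let $(u_0,u_1)$ and $(w_0,w_1)$ be perpetual pairs with $u_0,w_0$ analytic. Then $w_0\simeq\pm u_0$. Moreover $u_1\simeq\pm u_0$.
\end{proposition}

\begin{proof}
Put $\sigma=u_0+w_0$ and $\tau=u_0-w_0$, and let $\beta,\gamma$ be the return maps of the two pairs. Proposition \ref{aubry}(1) gives
\begin{equation}\label{mono}
\sigma\circ\beta\le\sigma,\qquad\sigma\circ\gamma\le\sigma,\qquad\tau\circ\beta\le\tau\le\tau\circ\gamma.
\end{equation}
Suppose that $\sigma$ is not constant. By Lemma \ref{extremum}, after changing the sign of both pairs if necessary, $\sigma$ has a strict local minimum at a point $q$.

We first show that $q\in\cA$. Since $\nabla w_0(q)=-\nabla u_0(q)$, reversibility gives $\beta q=\gamma^{-1}q$. Then $\sigma(\beta q)=\sigma(q)$ by \eqref{mono}. For $x\ne q$ near $q$ we have $\sigma(\gamma^{-1}x)\ge\sigma(x)>\sigma(q)$. So $\beta q$ is again a strict local minimum, on the same level. A level set has finitely many isolated points, hence $q$ is periodic under $\beta$. As $u_0\circ\beta\le u_0$, we get $u_0(\beta q)=u_0(q)$. So $q\in\cA$, and $q$ is fixed by $\beta$ and $\gamma$.

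Choose a compact neighbourhood $U$ of $q$ such that $\sigma>\sigma(q)$ on $U\setminus\{q\}$ and $\sigma(q)$ is the only critical value in $\sigma(U)$. The points of $\cA$ are critical for $\sigma$, so $\cA\cap U=\{q\}$. For small $\varepsilon>0$, the maps $\beta$ and $\gamma$ send $V=\{x\in U:\sigma(x)\le\sigma(q)+\varepsilon\}$ into $U$, and hence into $V$. By Proposition \ref{aubry}(3), $\beta^jx$ and $\gamma^jx$ tend to $q$ as $j\to+\infty$, for every $x\in V$. Now \eqref{mono} gives $\tau(q)\le\tau(x)\le\tau(q)$. So $\tau$ is constant near $q$, and by analyticity on $M$.

Finally, $G(u_1)=\Phi(G(u_0))$ is an analytic submanifold. It is transverse to the fibres because $\nabla u_1$ is Lipschitz. So $u_1$ is analytic, and we may take $(w_0,w_1)=(u_1,u_0)$.
\end{proof}

We turn to examples, with $N$ the unit sphere. Let $g_0,g_1\in C^\infty(N)$ and $h_j=\varepsilon g_j$, with $\varepsilon>0$ small. Regard $h_j^\pm$ as functions on the shell $\frac12\le|x|\le2$. The extrema defining them are attained at unique nondegenerate points near $\pm x/|x|$. So $h_j^\pm$ is smooth and tends to $\pm|x|$ in $C^\infty$ as $\varepsilon\to0$. Hence
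\begin{equation}\label{table}
M=\{h_0^+-h_1^-=2\}
\end{equation}
is a smooth, positively curved hypersurface close to $N$. Also, $2+h_j$ is the support function of a convex body $W_j\supset M$. By \eqref{radii} and Proposition \ref{bodies}, $M$ has a perpetual pair with $v_j\simeq h_j$ as soon as
\begin{equation}\label{compat}
h_0^+-h_1^-=h_1^+-h_0^-.
\end{equation}
This holds if $g_0=g_1$, which gives string hypersurfaces. It also holds if $g_0$ and $g_1$ are odd, because then $h_j^-=-h_j^+$; this gives generalized spheroids. By Proposition \ref{aubry}(4), these hypersurfaces do not have constant width unless $g_1(y)+g_0(-y)$ is constant.

\begin{proposition}\label{mixed} {\em (A mixed example)}
For $n\ge4$, some hypersurface \eqref{table} has a perpetual pair, but none with $w_1\simeq\pm w_0$.
\end{proposition}

\begin{proof}
Write $y=(y',y'')\in\R^{n-2}\times\R^2$ and $q=(0,\dots,0,1)$. Let $\chi$ be smooth on $[0,1]$, with $\chi'<0$ on $[0,\frac14)$ and $\chi=0$ on $[\frac14,1]$. Put
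$$a(y)=\chi(|y''|^2),\qquad b(y)=\chi(|y'|^2)\,y_n,\qquad g_0=a+b,\qquad g_1=a-b.$$
Here $a$ is even, $b$ is odd, and their supports are disjoint. The values $h_j^\pm(x)$ depend only on $h_j$ near $\pm x/|x|$, where $a$ or $b$ vanishes identically. So at each $x$ we are in one of the two cases above, and \eqref{compat} holds.

We have $E\simeq2\varepsilon(a-b)$. Its critical set consists of the points $\pm q$ and the sets
$$Z=\{\tfrac14\le|y''|^2\le\tfrac34\},\qquad Z'=\{y''=0\}.$$
Both sets are symmetric, and they are connected because $n\ge4$. The map $t$ is a diffeomorphism, being $C^1$-close to the radial projection. Let $(w_0,w_1)$ be any perpetual pair and $f=w_0\circ t^{-1}$. By Proposition \ref{aubry}, $f$ has the same critical set as $E$. In particular $f$ is constant on $Z$ and on $Z'$.

If $w_0+w_1=c$, Proposition \ref{aubry}(2) gives $f(y)+f(-y)=c$ at critical points. So $f=c/2$ on $Z\cup Z'$. Then $f$ has a critical point in $\{0<|y''|^2<\frac14\}$, which is false.

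If $w_1\simeq w_0$, then $w_1=w_0$ and $f(q)=f(-q)$. In the connected open set $\Omega=\{|y'|^2<\frac14\}$, the only critical points of $f$ are $\pm q$, and $f$ is constant on $\partial\Omega$. After adding a constant and changing sign, we may therefore assume that $f=0$ on $\partial\Omega$, that $f>0$ in $\Omega$, and that $\pm q$ are strict maxima. The field $\nabla f$ is Lipschitz, and each of its trajectories in $\Omega$ converges to $q$ or to $-q$. The two basins are open and nonempty, which contradicts the connectedness of $\Omega$.
\end{proof}

\noindent Propositions \ref{types}, \ref{single}, \ref{analytic} and \ref{mixed} together prove Theorem \ref{main2}.

\section{Proof of Corollary \ref{cor}}

\subsection{Ellipsoids}
If $a_2=\dots=a_n$, the sum of the distances to the two foci is constant, so $M$ is a generalized spheroid. Conversely, let $(u_0,u_1)$ be a perpetual pair.

If $a_1=a_2$, then $\cA$ is a sphere of positive dimension. It is the critical set of $u_0$, so $\max u_0=\min u_0$. Hence $\cA=M$, and $M$ is a sphere.

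If $a_1>a_2$, the major axis $\{A,B\}$ is the only diameter. By Proposition \ref{aubry}(3), the pair is invariant under every isometry of $M$ fixing $A$ and $B$. Since orbits are unique, an orbit which meets the plane of the first and $i$-th axes stays in it. So the pair restricts to a perpetual pair of the ellipse in that plane. By Propositions \ref{bodies} and \ref{single}(1), this restriction of $u_0$ is the distance to a focus, up to sign and a constant. Hence $|u_0(A)-u_0(B)|=2\sqrt{a_1^2-a_i^2}$ for every $i\ge2$, and $a_2=\dots=a_n$.

\subsection{Generic hypersurfaces}
Suppose that $M_k\to M$ and that $M_k$ carries a $k$-regular potential. The corresponding max-functions $u_0,u_1,u_2$ extend to $1$-Lipschitz functions on $\R^n$. After adding a constant and passing to a subsequence, they converge. The constant in Lemma \ref{cost} is locally uniform in $M$, so the limits satisfy $u_2=u_0$ on $M$ by Proposition \ref{period}. They also satisfy $u_1=\cT u_0=\cS u_0$ and $u_0=\cT u_1=\cS u_1$. By Lemma \ref{basic}(1) they form a perpetual pair.

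Hence the set $\mathcal O$ of positively curved hypersurfaces with no perpetual potential is open, and each of its members admits a $k$ as in the statement. It remains to see that $\mathcal O$ is dense.

A slight linear stretching along one diameter makes it the only one. So suppose that $M\notin\mathcal O$ has a single diameter $\{A,B\}$, and let $\ell=|u_0(A)-u_0(B)|$. Call a sequence \emph{connecting} if its even terms tend to one of $A,B$ at $-\infty$ and to the other at $+\infty$. By \eqref{sub}, \eqref{orbit} and Proposition \ref{single}(1), the least cost of a connecting sequence in $M$ is $\ell$, and the orbit of every point outside $\cA$ attains it.

Fix one such orbit. Its closure is countable and contains $A$ and $B$. Push $M$ slightly inwards in a small region away from this closure. The new hypersurface $M'$ has the same single diameter, and it contains a connecting sequence of cost $\ell$.

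Suppose that $M'\notin\mathcal O$. Then the orbit $(z_j)$ in $M'$ of a point $z_0\in M'\cap\operatorname{int}K$ is connecting, with cost at most $\ell$. Only finitely many $z_j$ lie outside $M$. The function $z\mapsto|z-z_{j-1}|+|z-z_{j+1}|$ is convex and nonconstant on $K$, so it has no maximum in $\operatorname{int}K$. We can therefore move these points to $M$ one at a time, strictly lowering the cost. The result is a connecting sequence in $M$ of cost less than $\ell$, which is impossible. So $M'\in\mathcal O$.

\subsection{Maximizing sequences}
By \eqref{sub} and \eqref{orbit}, the orbits of a perpetual pair are maximizing.

Conversely, let $\{A,B\}$ be the only diameter, and suppose that every point lies on a maximizing sequence. Let $d_0(x)$ and $d_1(x)$ be the infima of the costs of chains from $A$ to $x$ with a positive even number of steps, and with an odd number of steps, respectively. These functions are Lipschitz. As $F(A,B)=0$,
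$$\cT(-d_0)=-d_1,\qquad\cT(-d_1)=-d_0,\qquad d_0(A)=d_1(B)=0,\qquad d_1(A)=d_0(B)=:\ell.$$
Joining two chains at $x$ shows that $d_0+d_1\ge\ell$.

Let $(x_j)$ be maximizing with $x_0=x\notin\{A,B\}$. Its total cost $\Sigma$ is positive, and at most $D$ by Lemma \ref{cost}(1). So its even terms have limit points $Q_-$ at $-\infty$ and $Q_+$ at $+\infty$, both in $\{A,B\}$.

Any even chain from $Q_-$ to $Q_+$ can be lengthened at no cost by going back and forth along the diameter. After a small move of its two ends, it competes with long pieces of $(x_j)$. So $\Sigma$ is at most the cost of any such chain. This forces $Q_-\ne Q_+$ and $\Sigma\le\ell$. On the other hand, the two halves of the sequence give $d_0(x)+d_1(x)\le\Sigma$.

Hence $d_0+d_1=\ell$ on $M$. Since $N=-N$, the negative of a max-function is a min-function. So $-d_0$ and $-d_1$ are $C^1$ by Lemma \ref{basic}(1). They form a perpetual pair with constant sum, and $M$ is a generalized spheroid by Proposition \ref{types}. \qed

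\end{document}
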